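# First-Order Optimal Energy for Exact MAP Consensus among Identical Binary or Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much energy $N$ identical sensors must spend to agree, on every realization of their data, on the centralized MAP decision among equally likely hypotheses. The network is any connected graph of two-way point-to-point links with independent, acknowledged packet losses. Protocols may be randomized and arbitrarily interactive, but may not signal through timing or silence. Let $c_e\le 1$ be the energy per bit delivered on link $e$. Let $\Phi(L)$ be the minimum over rooted spanning trees of $\sum_e c_e\log_2\min(|T_e|,L)$, where $|T_e|$ counts the sensors below $e$.

For binary sensors with detection probabilities bounded away from 0 and 1, we show that the least expected energy is $\frac12\Phi(\beta^{-2})$, where $\beta$ separates the true hypothesis from its nearest rival. The least worst-case energy is $\Phi(\infty)$. For unit-variance Gaussian sensors with means $\pm\beta$, $\beta\le1$, and unit link costs, the least expected energy is $\frac12\Phi(\beta^{-2})+\frac N2\log_2\min(N,\beta^{-2})$. Each formula holds up to $O(\sqrt{1+\varphi}\,\log(2+\varphi))$ per sensor, with $\varphi=\Phi/N$, uniformly over networks. The leading constant is therefore exact whenever the energy per sensor diverges, and a tree attains it. Cut-set bounds can miss the true value by an unbounded factor.

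## 1 Introduction

A battery-powered sensor network pays for every bit it transmits. When it has no fusion center, a natural goal is for all sensors to reach the decision that a central observer of the data would make. Saligrama, Alanyali and Savas [12] showed that variants of belief propagation reach such a MAP consensus on any connected topology, and studied their robustness to quantization and packet losses. For the square grid, counting each message as a constant number of bits, they obtained energy budgets per sensor of $O(N\log N)$ for the flat algorithm and $O(\log N)$ or $O(1)$ for hierarchical ones. They left a deeper study of energy open. The underlying question is what the best possible scheme spends on a given network, and whether cycles and repeated exchanges are of any use to it.

Earlier converse results fall into three groups. The first concerns communication complexity on graphs, beginning with Tiwari [14]. Kowshik and Kumar [8] determine the worst-case rate of threshold functions on trees, but their upper and lower bounds do not match on graphs with cycles. Bounds for several functions on arbitrary graphs, typically tight to within polylogarithmic factors, are given in [4, 5]. The second group concerns lossy averaging. Su and El Gamal [13] give cut-set bounds, and Yang, Grover and Kar [15] give bounds for trees that are sharp at high resolution. The third concerns data streams, where computing the majority of $N$ fair bits in $k$ passes needs $\Omega(k^{-1}\log N)$ bits of memory [2, 3]. That result tolerates errors, which ours do not, but it is specific to streams and does not give the leading constant. We know of no earlier result giving the leading constant on every graph, even for majority.

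Sections 2 and 3 describe the model, and Section 4 states the results. Section 5 gives the algorithms and builds one spanning tree that serves all signal strengths. Section 6 proves the converse. It slices the network periodically by distance from a root, and shows that the information requirements at different periods add without loss. The entropy step adapts the converse for priority encoding and multilevel diversity coding [1, 11]. The main work is to match these requirements to the cost of a tree, with constant one, on an arbitrary graph. Section 7 evaluates the formulas.

For identical sensors, equal priors and zero-error protocols as specified below, the conclusions are as follows. **(A)** With binary sensors the minimum energy is given by a spanning-tree problem, both on average and in the worst case. **(B)** With Gaussian sensors and equal link costs there is one further term, which does not depend on the topology. **(C)** In these settings, whenever the energy per sensor is large compared with the cost of one bit on the dearest link, cycles and interaction save only a vanishing fraction of it.

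## 2 Setup

The network is a connected undirected graph $G=(V,E)$ with $N\ge2$ sensors. The hypotheses $H_1,\dots,H_M$, $M\ge2$, are equally likely, and the observations $(Y_v:v\in V)$ are iid under each of them. We consider two models.

* **Binary sensors.** $Y_v\in\{0,1\}$ and $P(Y_v=1\mid H_i)=q_i$. The $q_i$ are distinct and lie in $[\alpha,1-\alpha]$ for a fixed $\alpha>0$. We put $\beta_i=\min_{j\ne i}|q_i-q_j|$.
* **Gaussian sensors.** $M=2$, and $Y_v$ has variance 1 and mean $\beta$ or $-\beta$, where $0<\beta\le1$. We put $\beta_1=\beta_2=\beta$.

Let $L_i=\beta_i^{-2}$, written $L$ in the Gaussian model. This is the order of the number of sensors needed to tell $H_i$ from its nearest rival, and it may depend on $N$. Write $S(A)=\sum_{v\in A}Y_v$ and $S=S(V)$.

A packet holds one bit. Sending it over link $e$ takes energy $\epsilon_e>0$. It is lost with probability $p_e<1$, independently of everything else, and both ends learn whether it was lost. The *cost* of the link is
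$$c_e=\epsilon_e/(1-p_e).$$
The unit of energy is chosen so that $\max_e c_e=1$. Lengths of paths and the distance $d$ are measured with these costs.

Logarithms are to base 2. Entropy is denoted by $\mathsf H$. The letter $C$ and the $O(\cdot)$ notation stand for constants that depend only on $M$ and $\alpha$, unless another dependence is stated.

## 3 Collaborative Framework

Each sensor runs a sequential program. A step either sends a packet on a chosen link or waits for a packet on a chosen link. The next step depends only on the sensor's observation, on shared random coins, and on what the sensor has seen so far. On each link, the coins and the history of that link determine which end speaks next, or that the conversation is over. Thus timing and silence carry no information, as in the point-to-point model of [4, 5]. The programs may depend on the whole network and on the observation model, and the number of rounds is unrestricted.

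Let $\omega$ collect the coins and the loss outcomes of the successive packets on every link.

**Definition 3.1 (MAP-consensus)** A protocol achieves *MAP-consensus* if, for almost every $\omega$ and for every observation vector, all conversations end and all sensors output the same MAP estimate. In the Gaussian model, vectors with $S=0$ are exempt.

We write $\mathcal E_i$ for the expected total energy under $H_i$. The *peak energy* $\mathcal E_{\max}$ is the maximum over observation vectors of the energy averaged over $\omega$.

Let $\Pi_e$ be the string of bits delivered on $e$, and let $\Pi=(\Pi_e:e\in E)$. By Wald's identity the expected energy is $\sum_e c_e\mathbb E|\Pi_e|$. For fixed $\omega$ the protocol is deterministic, and the possible values of $\Pi_e$ form a prefix-free set. Hence, for fixed $\omega$ and any distribution of the observations,
$$\sum_e c_e\,\mathbb E|\Pi_e|\ \ge\ \sum_e c_e\,\mathsf H(\Pi_e).\tag{1}$$
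All lower bounds are proved for fixed $\omega$ and then averaged.

Call $\tau$ a *decision threshold* if each hypothesis either is a MAP estimate only when $S\ge\tau$, or is one only when $S\le\tau$. In the Gaussian model $\tau=0$ qualifies.

In the binary model, let $q_j$ be nearest to $q_i$, and let $\tau$ be the value of $S$ at which $H_i$ and $H_j$ have equal likelihood. The log-likelihood is concave in $q$, and no other $q_m$ lies between $q_i$ and $q_j$, so $\tau$ is a decision threshold. It lies between $Nq_i$ and $Nq_j$. In both models, therefore, under $H_i$ there is a decision threshold with
$$\mathbb E|S-\tau|\le\sqrt N+N\beta_i\le 2N/\sqrt{\min(L_i,N)}.\tag{2}$$

A protocol need not compute any partial sum. The next lemma shows that it must nevertheless reveal them approximately.

**Lemma 3.1** *Fix $\omega$, a protocol achieving MAP-consensus, a decision threshold $\tau$ and a sensor $o$. Let $A_1,\dots,A_n$ be disjoint subsets of $V\setminus\{o\}$. There are estimates $\theta_1,\dots,\theta_n$ with*
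$$\sum_{a=1}^n|S(A_a)-\theta_a|\le|S-\tau|,$$
*where $\theta_a$ is determined by the strings on the links leaving $A_a$ and by one further bit common to all $a$.*

**Proof.** Let $y$ be the observed vector. The common bit says whether the decision of $o$ implies $S\ge\tau$ or $S\le\tau$. Assume the former; the other case is symmetric. Let $\theta_a$ be the infimum of $S(A_a)$ over all vectors $y^{(a)}$ that produce the same strings as $y$ on the links leaving $A_a$. Then $\theta_a\le S(A_a)$.

Suppose the inequality fails. We can then choose the $y^{(a)}$ so that the hybrid vector, equal to $y^{(a)}$ on $A_a$ and to $y$ elsewhere, has sum less than $\tau$. Consider the run on this hybrid. By induction on its steps, each sensor of $A_a$ acts as it does on $y^{(a)}$, and every other sensor acts as it does on $y$. Sensor $o$ therefore keeps its decision, which is no longer a MAP estimate. □

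## 4 Consensus and Minimum Energy

Fix any sensor $o$ as the root. For a spanning tree $T$ and a link $e\in T$, let $T_e$ be the set of sensors whose path to $o$ uses $e$.

**Definition 4.1 (Tree cost)** For $1\le L\le\infty$,
$$\Phi_T(L)=\sum_{e\in T}c_e\log\min(|T_e|,L),\qquad \Phi(L)=\min_T\Phi_T(L).$$

Errors are expressed through
$$R(x)=N\sqrt{1+x/N}\,\log(2+x/N).$$
Note that $R(x)=O(N)$ if $x=O(N)$, and $R(x)=o(x)$ if $x/N\to\infty$.

**Theorem 4.1** *(Average energy) For binary sensors, every protocol achieving MAP-consensus satisfies*
$$\mathcal E_i\ge\tfrac12\Phi(L_i)-C\,R(\Phi(L_i)),\qquad i=1,\dots,M.$$
*One protocol achieving MAP-consensus satisfies $\mathcal E_i\le\frac12\Phi(L_i)+C\,R(\Phi(L_i))$ for all $i$. It runs on a spanning tree that is computable in polynomial time from the graph, the costs and the root.*

**Theorem 4.2** *(Peak energy) For binary sensors, the infimum of $\mathcal E_{\max}$ over protocols achieving MAP-consensus lies between $\Phi(\infty)-C\,R(\Phi(\infty))$ and $\Phi(\infty)+CN$.*

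**Theorem 4.3** *(Gaussian sensors) Let $c_e=1$ for all $e$. For Gaussian sensors, under either hypothesis, the infimum of the expected energy over protocols achieving MAP-consensus is*
$$\tfrac N2\log\min(L,N)+\tfrac12\Phi(L)+O\big(R(\Phi(L))\big).$$

With odd $N$, $M=2$, $q_2=1-q_1$ and lossless unit-cost links, Theorem 4.2 gives the zero-error communication complexity of majority on an arbitrary graph.

**Corollary 4.1** *For binary sensors and $c_e\equiv1$, the least value of $\mathcal E_i$ is $\Theta(N+\Phi(L_i))$, and the least peak energy is $\Theta(N+\Phi(\infty))$.*

**Proof.** Given the theorems, it suffices to show that at least $N-1$ bits are delivered. For fixed $\omega$, the set of links that deliver a bit does not depend on the observations. If these links did not connect the network, agreement between components would force a constant decision. But the all-zero and all-one vectors have different unique MAP estimates. □

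The theorems are proved in Section 6.2.

## 5 Tree Algorithms

### 5.1 Aggregation on a given tree

Sending complete sums up a tree is wasteful when $L_i\ll N$. The algorithm below adds observations only within groups of about $L_i$ sensors. Beyond that size it passes a capped one-sided score, in the manner of the cumulative-sum test [10].

**Proposition 5.1** *Let $T$ be a spanning tree and $\varphi_i=\Phi_T(L_i)/N$. For binary sensors, a protocol on $T$ achieves MAP-consensus with*
$$\mathcal E_i\le\tfrac12\Phi_T(L_i)+CN\log(2+\varphi_i)\quad\text{for all } i.$$
*For Gaussian sensors the same holds with $\frac N2\log\min(L,N)$ added to the right side.*

**Proof.** Lost packets are repeated, so each bit on $e$ costs $c_e$ on average. Sensor $v$ forms the integer $X_v=\lfloor Y_v/\delta\rfloor$. Here $\delta=1$ in the binary model, and $1/\delta=(4+\varphi_1)\sqrt{\min(L,N)}$ in the Gaussian model.

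*Coding of sums.* To send a sum of $n$ such integers, with $n$ known to both ends, name the hypothesis whose rounded mean for that sum is nearest. Then send the sign of the deviation, the lowest $\lceil\log(\sqrt n/\delta)\rceil$ bits of its magnitude, and the remaining quotient in unary. The sum has standard deviation at most $2\sqrt n/\delta$, so under every hypothesis the expected length is at most
$$\tfrac12\log n+\log(1/\delta)+C.\tag{3}$$

*Direct algorithm.* Each link $e$ carries the sum over $T_e$ upward, and the root sends its decision down. In the Gaussian model the root learns $S$ to within $N\delta$. While the sign of $S$ is in doubt, it asks for the sum of the next binary digits of the numbers $Y_v/\delta$. Each such refinement costs at most $\Phi_T(\infty)+CN$.

Refinement $j+1$ is needed only if $|S|\le N\delta2^{-j}$, which has probability at most $C2^{-j}/(4+\varphi_1)$. For $L\ge N$ this follows because the density of $S$ is at most $N^{-1/2}$. For $L<N$ the density is at most $N^{-1/2}e^{-N\beta^2/8}$ on the relevant interval, and $\beta\sqrt Ne^{-N\beta^2/8}\le C$.

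The direct algorithm suffices for bounded $N$, so let $N$ be large. Call $H_i$ *strong* if $L_i\le N/\log^4N$, and *weak* otherwise. If $H_i$ is weak, then since $\varphi_i\le\log N$,
$$\Phi_T(\infty)-\Phi_T(L_i)\le\frac{4\log\log N}{\log L_i}\,\Phi_T(L_i)\le CN\log(2+\varphi_i).$$
By (3), the direct algorithm meets the stated bound under every weak hypothesis.

*Pilot.* The full protocol first collects the sum over a subtree of $n_0=\lceil N/\log N\rceil$ sensors containing $o$. The root announces as candidate the hypothesis whose mean is nearest to the pilot average of $\delta X_v$. This costs $O(N)$. If the candidate is weak, the direct algorithm is run. Otherwise the candidate is verified as below, and the direct algorithm is run only if verification fails.

If one of two hypotheses is strong, their means differ by at least $N^{-1/2}\log^2N$, and in the Gaussian model $\delta\le\beta/4$. By the Chernoff bound, the pilot mistakes one for the other with probability $e^{-\Omega(\log^3N)}$.

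*Verification of a strong candidate $H_i$.* Working upward, each sensor merges the open groups of its children, and adds itself unless it belongs to the pilot. If the merged group has fewer than $16L_i$ members, it stays open and its sum is passed up. Otherwise it is closed and becomes a *cluster* held by that sensor. Given the candidate, the groups do not depend on the data. By (3), the expected cost is at most $\frac12\Phi_T(L_i)+N\log(1/\delta)+CN$.

Fix a rival $H_j$. Let $\lambda_v$ be the natural log-likelihood ratio of $H_i$ to $H_j$ at $v$. In the Gaussian model use instead the infimum of that ratio over the quantization interval. In both cases $\lambda_v$ is affine in $X_v$, so $\Lambda(B)=\sum_{v\in B}\lambda_v$ is known wherever the sum over $B$ is known. Under $H_i$,
$$\mathbb Ee^{-\lambda_v/2}\le e^{-\beta_i^2/4}.\tag{4}$$
Indeed, the left side is at most $\sqrt{1-\beta_i^2}$ for binary sensors, and at most $e^{\beta\delta-\beta^2/2}$ for Gaussian ones.

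Give a cluster $B$ the score $\lfloor\Lambda(B)/4\rfloor$. Sensor $v$ computes
$$z_v=\min\Big(1,\ \text{score of its cluster, if any}\ +\sum_{u\text{ child of }v}z_u\Big)$$
and sends $1-z_v$ upward in unary. Thus $4z_o$ is a lower bound on the total of $\Lambda$ over all clusters. The root accepts if, for every rival,
$$\Lambda(\text{pilot})+\Lambda(\text{open group at }o)+4z_o>0,\tag{5}$$
and it sends the verdict down. An accepted candidate is certainly the MAP estimate.

Consider these quantities for candidate $i$ when $H_i$ is true, and put $\eta=e^{-2}<1/4$. By (4), each score $a$ has $\mathbb E\eta^{a}\le e^2e^{-4}=\eta$. If no cluster is held at or below $v$, then $z_v=0$. Otherwise $\mathbb E\eta^{z_v}\le2\eta$, by induction over three cases:

* If the only contribution comes from one child, it is passed on unchanged.
* If the only contribution is the sensor's own cluster, the expectation is at most $\eta+\ea$, that is, the cap adds at most $\eta$ to the bound $\eta$.
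* If there are two or more independent contributions, it is at most $\eta+(2\eta)^2\le2\eta$.

Hence the scores take $O(1)$ expected bits per link. By independence, (4) and Markov's inequality, (5) fails with probability at most $e^{-n_0\beta_i^2/4}=e^{-\Omega(\log^3N)}$.

The number of bits in each phase has second moment polynomial in $N$. By the Cauchy–Schwarz inequality, the exceptional events therefore add $O(1)$ to the expected energy. □

### 5.2 One tree for all signal strengths

A single tree can approximate all concave aggregation costs within a constant factor [6]. We need a factor tending to one, together with a structure that the converse can use.

Let $h(v)=d(o,v)$ be the *height* of $v$, and fix a shortest-path tree rooted at $o$. A *descending path* is a segment of a path toward $o$ in that tree. Its length equals its drop in height. Put
$$\rho_k=2^{k^2},\qquad k_0=20.$$

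We select paths at levels $k$, going down to $k_0$ from a level with $\rho_{k+2}>N$. Initially only the trivial path $\{o\}$ is selected. At level $k$, repeat the following as long as possible:

1. Find a descending path of length at least $\rho_{k+2}$ whose distance from all selected paths exceeds $\rho_{k+1}$.
2. Extend it downward as far as this distance condition permits, and select it.

Let $a_k$ be the total length selected at level $k$. Let $\mathcal P_k$ be the set of nontrivial paths selected at levels $k$ and above, and let $\ell_k=\sum_{j\ge k}a_j\le N$. The paths in $\mathcal P_k$ have length at least $\rho_{k+2}$ and are more than $\rho_{k+1}$ apart.

Given $L$, let $K$ be the largest $k\ge1$ with $\rho_{k+1}\le L$ and $\rho_{k+2}\le N$. Put $K=0$ if there is none. Define
$$\Psi(L)=\sum_{k\ge k_0}a_km_k^2,\qquad m_k=\min(k,K).$$

**Lemma 5.1** *There is a spanning tree $T^*$, computable in polynomial time, such that $\Phi_{T^*}(L)\le\Psi(L)+C\,R(\Psi(L))$ for all $L$.*

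**Proof.** The construction is given in the appendix.

## 6 Lower Bounds

### 6.1 Adding the requirements of different scales

Throughout this subsection $\omega$ and $L$ are fixed, and the observations have an arbitrary joint distribution. We may assume that each $\mathsf H(\Pi_e)$ is finite.

A link $uv$ *crosses* $t$ if $h(u)\le t<h(v)$. Let $Z(\rho,s)$ collect the strings on all links that cross a point of $s+\rho\mathbb Z$. For $e=uv$ put $g_e=|h(u)-h(v)|\le c_e$. For a random variable $X$ define
$$\Gamma(\rho\mid X)=\int_0^\rho\mathsf H(Z(\rho,s)\mid X)\,ds.$$

**Lemma 6.1** *For any random variables $W=(W_{k_0},\dots,W_K)$,*
$$\sum_eg_e\mathsf H(\Pi_e)\ge\sum_{k=k_0}^KJ_k+\Gamma(1\mid W),\qquad J_k=\int_0^{\rho_k}I\big(Z(\rho_k,s);W_k\mid W_{>k}\big)\,ds.$$

**Proof.** Link $e$ enters $Z(\rho,s)$ for a set of shifts $s\in[0,\rho)$ of measure at most $g_e$. So $\Gamma(\rho\mid X)\le\sum_eg_e\mathsf H(\Pi_e)$.

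If $\rho=m\rho'$ with $m$ an integer, then $Z(\rho',s)$ consists of the variables $Z(\rho,s+a\rho')$, $0\le a<m$. Subadditivity of entropy and integration over $s\in[0,\rho')$ give $\Gamma(\rho'\mid X)\le\Gamma(\rho\mid X)$.

Finally, $\Gamma(\rho_k\mid W_{>k})=J_k+\Gamma(\rho_k\mid W_{\ge k})$. Apply this identity and the preceding inequality alternately, from period $\rho_K$ down to period 1. □

We next identify sets of sensors that the periodic cuts isolate. Fix $k_0\le k\le K$. The shells
$$\{v:r<d(v,P)\le r+1\},\qquad P\in\mathcal P_k,\quad r=0,\dots,\tfrac12\rho_{k+1}-1,$$
are pairwise disjoint. Fix $r$ for which the shells of all the paths together contain at most $2N/\rho_{k+1}$ sensors. The sets $U_P=\{v:d(v,P)\le r\}$ are disjoint. Since costs are at most 1, every link leaving $U_P$ ends in the shell of $P$.

**Definition 6.1 (Cell)** A *cell* of level $k$ and shift $s$ is a set $U_P\cap h^{-1}((t,t+\rho_k])$ with $P\in\mathcal P_k$ and $t\in s+\rho_k\mathbb Z$. The interval $(t,t+\rho_k]$ must lie within the height range of $P$, and must not contain the height of any sensor in the shell of $P$.

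Cells of a given level and shift are disjoint and avoid $o$. Each contains at least $\rho_k$ sensors of its path. Every link leaving a cell crosses $t$ or $t+\rho_k$, so its string is part of $Z(\rho_k,s)$.

There are at most $N/\rho_{k+2}$ paths. Each loses at most two intervals at its ends, and one for each sensor in its shell. The number $n(s)$ of cells therefore satisfies
$$\ell_k-2N4^{-k}\le\rho_k\,n(s)\le\ell_k.\tag{6}$$

**Proposition 6.1** *Let $\gamma\in\{\frac12,1\}$ and let $\tau$ be a decision threshold. Suppose that, for all $k_0\le k\le K$:*

*(a) $\mathbb E|S(B)-\mathbb ES(B)|\le|B|^\gamma$ for every $B\subseteq V$;*

*(b) for every shift $s$, the numbers $\lfloor S(A)\rfloor$, with $A$ ranging over the cells of level $k$, have joint entropy at least $n(s)(\gamma k^2-C\log k)$;*

*(c) $\mathbb E|S-\tau|\le CN\rho_{k-1}^\gamma/\rho_k$.*

*Then there is a $W$ with $\mathsf H(W)\le CN$ such that every protocol achieving MAP-consensus satisfies*
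$$\sum_{k=k_0}^KJ_k\ge\gamma\Psi(L)-C\,R(\Psi(L)).$$

**Proof.** If $K<k_0$, then $\Psi\le CN$ and there is nothing to prove. Otherwise fix a level $k$, and put
$$\rho=\rho_k,\qquad\sigma=k^6\rho_{k-1}\le\rho,\qquad\Delta=\sigma^\gamma.$$
We use the standard bound $\mathsf H(X)\le\log(1+\mathbb E|X|)+3$ for integer $X$, and the inequality $\log x\le\log b+x/b$ for $x,b>0$.

*Side information.* A *block* is a set $U_P\cap h^{-1}((a\sigma,(a+1)\sigma])$, with $a$ an integer, whose interval lies in the height range of $P$. Blocks are disjoint and do not depend on $s$. There are at most $N/\sigma$ of them. Let $W_k$ list $\lfloor\rho S(B)\rfloor$ for all blocks $B$.

By (a), each entry has entropy at most $k^2+4+\log(1+|B|)$. Summing gives $\mathsf H(W_k)\le CNk^2/\sigma$. It follows that $\mathsf H(W)\le CN$ and
$$\rho_k\,\mathsf H(W_{>k})\le CN/k^4.\tag{7}$$

*A variable that both sides nearly know.* Fix $s$ and write $Z=Z(\rho,s)$. Let $Q$ list $\lfloor S(A)/\Delta\rfloor$ for all cells $A$. Then
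$$I(Z;W_k\mid W_{>k})\ge\mathsf H(Q)-\mathsf H(Q\mid Z)-\mathsf H(Q\mid W_k)-\mathsf H(W_{>k}).\tag{8}$$
Given $Q$, each $\lfloor S(A)\rfloor$ has at most $\Delta+2$ possible values. Since $\log\Delta=\gamma(k-1)^2+6\gamma\log k$, condition (b) gives
$$\mathsf H(Q)\ge n(s)\big(\gamma(2k-1)-C\log k\big).\tag{9}$$

Suppose a variable $X$ determines estimates $\theta_A$ of the cell sums. Applying the entropy bound to $\lfloor S(A)/\Delta\rfloor-\lfloor\theta_A/\Delta\rfloor$, with $b=k^4$, gives
$$\mathsf H(Q\mid X)\le Cn(s)\log k+\frac1{k^4\Delta}\sum_A\mathbb E|S(A)-\theta_A|.\tag{10}$$

*Estimates from $Z$.* Lemma 3.1 supplies estimates determined by $Z$ and one bit. By (c), their total expected error is at most $CN\Delta/\rho$. Using (6), (10) and $\rho\le N4^{-k}$,
$$\int_0^\rho\mathsf H(Q\mid Z)\,ds\le C\ell_k\log k+CN/k^4.\tag{11}$$

*Estimates from $W_k$.* A cell $A$ is the union of at most $\rho/\sigma$ whole blocks and a remainder $A'$. The heights in $A'$ lie within $\sigma$ of the ends of the cell's interval. Estimate the block sums from $W_k$, and estimate $S(A')$ by its mean. By (a), the expected error is at most
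$$1+|A'|^\gamma\le\Delta(2+|A'|/\sigma).$$
A given sensor belongs to a remainder for a set of shifts of measure at most $2\sigma$. Hence $\int_0^\rho\sum_A|A'|\,ds\le2\sigma N$. By (10), the bound (11) also holds with $W_k$ in place of $Z$.

*Summation.* Integrating (8) over $s$ and using (6)–(11) yields
$$J_k\ge\gamma(2k-1)\ell_k-C\ell_k\log k-CN/k^4.$$
Since $\ell_k=\sum_{j\ge k}a_j$ and $\sum_ja_j\le N$,
$$\sum_kJ_k\ge\gamma\Psi-C\sum_ja_jm_j\log(2+m_j)-CN.$$
Put $x=\sqrt{1+\Psi/N}$. Because $\log(2+m)/m$ is decreasing, we have $m\log(2+m)\le(x+m^2/x)\log(2+x)$. The last sum is thus at most $2Nx\log(2+x)\le C\,R(\Psi)$. □

### 6.2 Proofs of the theorems

We first pass from $\Psi$ to the tree cost. If $0\le y\le\Psi+C\,R(\Psi)$, then for a larger constant $C'$,
$$\gamma\Psi-C\,R(\Psi)\ge\gamma y-C'R(y).\tag{12}$$
Indeed, if $\Psi\ge2y+C_1N$ with $C_1$ large, the left side is at least $\gamma\Psi/2\ge\gamma y$. Otherwise $R(\Psi)=O(R(y))$. By Lemma 5.1, (12) applies to both $y=\Phi(L)$ and $y=\Phi_{T^*}(L)$.

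**Proof of Theorem 4.1.** Apply Proposition 6.1 under $H_i$, with $L=L_i$ and $\gamma=\frac12$. Condition (a) follows from the variance bound. For (b), the cell sums are independent binomials with at least $\rho_k$ trials, so their atoms have probability at most $C\rho_k^{-1/2}$. Condition (c) follows from (2), since
$$\min(L_i,N)\ge\rho_{k+1}\ge\rho_k^2/\rho_{k-1}.$$
Now (1), Lemma 6.1 and (12) give the lower bound. They give it also with $\Phi_{T^*}(L_i)$ in place of $\Phi(L_i)$.

Apply the latter bound to the protocol of Proposition 5.1 on a tree attaining $\Phi(L_i)$. This gives
$$\Phi_{T^*}(L_i)-C\,R(\Phi_{T^*}(L_i))\le\Phi(L_i)+C\,R(\Phi(L_i)).$$
Hence $\Phi_{T^*}(L_i)=O(N+\Phi(L_i))$, and then $\Phi_{T^*}(L_i)\le\Phi(L_i)+C\,R(\Phi(L_i))$. This holds for every $i$, so Proposition 5.1 on $T^*$ proves the upper bound. □

**Proof of Theorem 4.2.** For the upper bound, send each subtree count up an optimal tree using $\lceil\log(|T_e|+1)\rceil$ bits, and send the decision down.

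For the lower bound take $L=\infty$ and a decision threshold $\tau\in[\alpha N,(1-\alpha)N]$. We construct a distribution satisfying Proposition 6.1 with $\gamma=1$.

For $k=k_0,\dots,K$ in increasing order, consider each $P\in\mathcal P_k$ and each interval $(a\rho_k/2,(a+1)\rho_k/2]$ in its height range. From the sensors of $P$ in this interval choose a *control set* of $u_k=\lfloor\alpha\rho_k/k^2\rfloor$ sensors not chosen before. This is possible: the interval holds at least $\rho_k/2$ sensors of $P$, and levels up to $k$ use at most $\alpha\rho_k\sum_{j\ge20}j^{-2}\le\alpha\rho_k/19$ of them. Altogether at most $2\alpha N/19$ sensors are chosen.

Let the numbers of ones in the control sets be independent and uniform on $\{0,\dots,u_k\}$, with the ones placed in a fixed order. Give the other sensors fixed values such that $|\mathbb ES-\tau|\le1$.

Condition (a) is immediate. Each cell of level $k$ contains a whole control set of that level. Pick one per cell and condition on all other counts. The cell sums then have joint entropy $n(s)\log(1+u_k)$, which gives (b). Finally,
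$$\operatorname{Var}S\le\sum_k(2N/\rho_k)u_k^2\le N\rho_K.$$
Since $\rho_{K+2}\le N$, for all $k\le K$ we obtain
$$\mathbb E|S-\tau|\le2N\sqrt{\rho_K/\rho_{K+2}}\le N\rho_{k-1}/\rho_k,$$
which is (c). The peak energy is at least the expected energy under this distribution, so (1), Lemma 6.1 and (12) complete the proof. □

**Proof of Theorem 4.3.** The upper bound is Proposition 5.1 on an optimal tree. For the lower bound, conditions (a)–(c) hold with $\gamma=\frac12$ as in the proof of Theorem 4.1. For (b), note that a cell sum has density at most $\rho_k^{-1/2}$.

With unit costs, $g_e\in\{0,1\}$, and $Z(1,s)$ consists of all strings with $g_e=1$. Add the links with $g_e=0$ to both sides of Lemma 6.1, and use Proposition 6.1 and (12):
$$\sum_e\mathsf H(\Pi_e)\ge\sum_kJ_k+\mathsf H(\Pi\mid W)\ge\tfrac12\Phi(L)+\mathsf H(\Pi)-C\,R(\Phi(L)).$$

To bound $\mathsf H(\Pi)$, apply Lemma 3.1 to the singletons $\{v\}$, $v\ne o$. A real variable with mean absolute value $m$ has differential entropy at most $\log(2em)$. By independence of the observations, Jensen's inequality and (2),
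$$\mathsf H(\Pi)+1\ge\sum_{v\ne o}\log\frac{\sqrt{2\pi e}}{2e\,\mathbb E|Y_v-\theta_v|}\ge\frac{N-1}2\log\min(L,N)-CN.$$
Since $\log\min(L,N)\le N\le R(\Phi(L))$, the theorem follows. □

## 7 Energy Budgets

In this section all link costs equal 1. Table 1 lists the leading terms, with $L'=\min(L_i,N)\to\infty$.

| Network | Binary, average | Binary, peak | Gaussian, average |
|---|---|---|---|
| Line or ring | $\frac12\log L'$ | $\log N$ | $\log L'$ |
| Grid strip of fixed width $w$ | $\frac1{2w}\log L'$ | $\frac1w\log N$ | $\frac{w+1}{2w}\log L'$ |
| Square grid | $\Theta(1)$ | $\Theta(1)$ | $\frac12\log L'+O(1)$ |

Table 1: Minimum energy per sensor for MAP-consensus.

**Fixed hypotheses:** Since $\Phi(L)\le N\log L$, bounded expected energy per sensor suffices on every network when the $\beta_i$ are fixed. The peak energy per sensor can still diverge.

**Lines and strips:** Every spanning tree of a line or ring is a path, so $\Phi(L_i)=N\log L'+O(N)$. In a strip rooted at a corner, every tree has a root path of at least $N/w-1$ links, and the $j$th link from its far end has $|T_e|\ge j$. Conversely, one can use a single long row with the columns attached. Hence $\Phi(L_i)=(N/w)\log L'+O_w(N)$.

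**Grids:** Suppose that, for some $b,\varepsilon>0$, every ball of radius $r$ between 2 and the diameter contains at least $b\,r(\log r)^{1+\varepsilon}$ sensors. Center balls of radius $\rho_{k+1}/2$ at spacing $2\rho_{k+1}$ along the paths of $\mathcal P_k$. These balls are disjoint, so $\ell_k\le CN/(b\,k^{2+2\varepsilon})$. Therefore
$$\Psi(\infty)\le CN+\sum_k(2k-1)\ell_k=O_{b,\varepsilon}(N).$$
By Lemma 5.1, $\Phi(\infty)=O_{b,\varepsilon}(N)$. This covers the square grid and much thinner networks.

**Example:** We show that cut-set bounds cannot yield Theorem 4.2, even up to a constant factor. The graphs are of the recursive series-parallel type associated with Laakso [9].

Let $G_0$ be a path of two links, with its ends as terminals. Form $G_k$ from $2^{2^k}$ stages in series, each consisting of two copies of $G_{k-1}$ in parallel. Its terminals are at distance $D_k=2^{2^{k+1}-1}$ and are joined by $2^k$ link-disjoint paths. It has $2^kD_k$ links. Take $G=G_n$, rooted at a terminal. Then $N-1\le|E|\le2N$ and $n=\Theta(\log\log N)$.

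For $k\ge1$, each copy of $G_k$ has a sensor at distance $D_k/2$ from both its terminals. In any spanning tree, the root path of this sensor contains at least $D_k/4$ links of the copy with $|T_e|\ge D_k/4$. Over all copies there are at least $|E|/2^{k+2}$ such links. As $\log(D_k/D_{k-1})=2^k$, it follows that $\Phi(\infty)\ge(n-1)|E|/4$. The peak energy is thus $\Omega(N\log\log N)$.

Now consider a cut with $x$ links, and take $k$ least with $2^k>x$. If $k>n$, then $N\le2^{Cx}$. Otherwise the terminals of all copies of $G_k$ lie on one side, and the other side is contained in at most $x$ copies. Either way one side has at most $2^{Cx}$ sensors.

The two sides, viewed as single parties, can therefore decide by exchanging $O(x)$ bits. A constant number of bits on every link meets all two-party requirements at once, so the best cut-set bound is $O(N)$.

## 8 Conclusion

We have related the energy of exact MAP consensus among identical sensors to a spanning-tree cost, with an error that is uniform over networks. For binary sensors the result covers average and peak energy. For Gaussian sensors it covers average energy when link costs are equal. It gives the leading constant whenever the energy per sensor diverges in units of the dearest link.

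When that energy stays bounded, we obtain only its order, and only for equal link costs. We have not treated protocols that may err, sensors of unequal quality, broadcast or one-way links, unacknowledged losses, or the one-time cost of setting up the tree.

## 9 Appendix

**Proof of Lemma 5.1**

When level $k$ of the selection ends, every sensor is within distance $2\rho_{k+2}$ of a selected path. To see this, descend from the sensor until reaching $o$ or first covering length $\rho_{k+2}$. Since no further path can be selected, some sensor on the way is within $\rho_{k+1}$ of a selected path.

We build nested trees $T^{(k)}$, starting from $\{o\}$, such that $T^{(k)}$ contains all sensors on the paths of $\mathcal P_k$. Given $T^{(k+1)}$, add the paths of level $k$. Join the lowest sensor of each to a previously selected path by a shortest route. Since the path was extended as far as possible, this route has length at most $\rho_{k+1}+1$. The resulting graph $G'$ is connected, and the added length is at most
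$$a_k'=a_k(1+2\rho_{k+1}/\rho_{k+2}).$$

Next we add shortcuts to limit the depth, as in the construction of light approximate shortest-path trees [7]. Take a maximal set of sensors of $G'$ whose distances in $G'$, from each other and from $T^{(k+1)}$, exceed $\rho_{k+4}$. Regard links as line segments. The initial stretches of length $\rho_{k+4}/2$ on shortest routes in $G'$ from these sensors to $T^{(k+1)}$ are disjoint and lie on added links. So there are at most $2a_k'/\rho_{k+4}$ such sensors. Join each to $T^{(k+1)}$ by a shortest route in $G$, which has length at most $2\rho_{k+3}$.

In the enlarged graph every sensor is within $2\rho_{k+4}$ of $T^{(k+1)}$. Let $F_k$ be a shortest-path forest of this graph grown from $T^{(k+1)}$, and put $T^{(k)}=T^{(k+1)}\cup F_k$. The length of $F_k$ is at most
$$a_k'(1+4\rho_{k+3}/\rho_{k+4})\le(1+4^{-k})a_k.$$
Finally, extend $T^{(k_0)}$ to a spanning tree $T^*$ by a shortest-path forest in $G$. All steps take polynomial time, and none depends on $L$.

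The root path of any sensor spends length at most $2\rho_{k+4}$ in $F_k$. Hence $\sum_{e\in F_k}c_e|T^*_e|\le2N\rho_{k+4}$. Using $\log x\le\log\rho_{k+5}+x/\rho_{k+5}$,
$$\sum_{e\in F_k}c_e\log|T^*_e|\le(1+4^{-k})\,a_k(k+5)^2+N4^{-k}.$$
The last forest has length at most $N$ and depth at most $2\rho_{k_0+2}$, so by the same argument it contributes $O(N)$.

If $k>K$ and $a_k>0$, then $\rho_{K+3}\le\rho_{k+2}\le N$. Maximality of $K$ then forces $\log L<(K+2)^2$, and we use this bound for the links of $F_k$ instead. Combining the cases and applying the Cauchy–Schwarz inequality,
$$\Phi_{T^*}(L)\le\sum_k(1+4^{-k})\,a_k(m_k+5)^2+CN\le\Psi+C\sqrt{N\Psi}+CN\le\Psi+C\,R(\Psi).\qquad\square$$
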